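\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{The Dominant Pole Spectrum Eigensolver Converges from Almost Every Real Start on Symmetric Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Dominant Pole Spectrum Eigensolver (DPSE) and its diagonal variant (DDPSE) are fixed-point methods for finding $p$ poles of a transfer function $c^T(A-sI)^{-1}b$ simultaneously. Both are known to converge quadratically when started close enough to a solution. We prove a global result. If $A$ is real symmetric and $b=c$ is real, then DPSE converges from every real starting vector. For starting vectors outside a closed set of dimension at most $p-1$, it converges at least quadratically to $p$ distinct poles. The second statement holds, more generally, for real simple poles whose residues are real and change sign at most once. When there are at least $p+3$ poles, no other sign pattern guarantees it. DDPSE behaves differently: for every $p\ge2$ it has an attracting real cycle on some symmetric system. For arbitrary complex simple poles we give an explicit region of quadratic convergence for both methods, together with the leading terms of their errors.
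\end{abstract}

\section{Introduction}

Small-signal stability studies start from a power system model linearized at an operating point. After the algebraic variables are eliminated and one input $v$ is selected, the model takes the form $\dot x=Ax+bv$, with an output $c^Tx$. Up to sign, its transfer function is
\begin{equation}\label{h}
h(s)=c^T(A-sI)^{-1}b=\sum_{k=1}^n\frac{R_k}{\lambda_k-s}.
\end{equation}
We assume throughout that $h$ has this form, with $n\ge2$ distinct poles $\lambda_k$ and nonzero coefficients $R_k$, which we call the residues. The poles are always simple when $A$ is diagonalizable. We say that the system is \emph{symmetric} if $A$ is real symmetric and $b=c$ is real. In that case the poles are real and the residues are positive.

Linear systems with $A-sI$ can be solved through the sparse Jacobian of the model, and several methods for the poles of $h$ rely on such solves. The Dominant Pole Algorithm (DPA) \cite{mlp} works with one shift, and the Dominant Pole Spectrum Eigensolver (DPSE) \cite{m} works with $p$ shifts. Bezerra proved that DPSE converges locally at least quadratically \cite{b08}. In \cite{b16} he shortened the proof, introduced the diagonal variant DDPSE, and obtained the same result for it. The neighborhoods of convergence in \cite{b16} are not specified. Rommes and Sleijpen \cite{rs} characterized such neighborhoods for DPA, and Mengi \cite{me} proved local quadratic convergence of an interpolatory method with growing subspaces. We know of no global convergence theorem for DPSE. The classical global theory of the symmetric Rayleigh quotient iteration \cite{pa} does not apply, because it uses the fact that the right-hand side is updated at every step, whereas DPSE keeps $b$ and $c$ fixed.

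Our main result, in \S2, removes the need for a good starting vector. On a symmetric system the unmodified DPSE converges from every real start, and we list its possible limits (Proposition~\ref{every}). From almost every real start it converges at least quadratically to $p$ distinct poles, and this remains true whenever the poles and residues are real and the residues change sign at most once (Proposition~\ref{main}). For $n\ge p+3$ this sign condition cannot be weakened (Proposition~\ref{sharp}). In \S3 we show that DDPSE can be trapped by a real cycle on a symmetric system, for every $p\ge2$ (Proposition~\ref{cycle}). For general complex poles and residues, Propositions~\ref{local} and \ref{localD} make the two local theorems of \cite{b16} explicit, and they do not need the assumption made there that $h$ has no zeros. The last section contains examples. One shows that complex starts must be excluded, and another applies the global theorem to a uniformly damped swing model.

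The proof rests on two observations. In the symmetric case a DPSE step is a weighted least squares problem for the polynomial whose roots are the shifts, and this step does not increase the potential $\sum_{j,k}R_k\log|\lambda_k-s_j|$. The potential tends to $-\infty$ as soon as one shift approaches a pole, so a separate argument is needed to control the other shifts. Several of the tools are borrowed. Orthogonality with respect to a varying weight is standard for multipoint Pad\'e approximants \cite{gl}, and weighting by the previous denominator goes back to \cite{sk}. Logarithmic descent functions are familiar from reweighted least squares \cite{gr}. The argument that unstable fixed points attract only a null set is a version of the one in \cite{ls}. Finally, DDPSE with $p=n$ turns out to be the Weierstrass root finder, for which Reinke, Schleicher and Stoll \cite{rss} found attracting cycles. Their polynomials have nonreal roots, so their examples do not cover symmetric systems, but we use their way of lifting a cycle to higher dimension.

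\section{DPSE}

Fix $1\le p\le n$, and let $e$ be the vector of ones. Let $S=(s_1,\dots,s_p)^T$ be a vector of distinct shifts, none of them an eigenvalue of $A$ or a zero of $h$. Let $X$ and $Y$ have columns $(A-s_jI)^{-1}b/h(s_j)$ and $(A^T-s_jI)^{-1}c/h(s_j)$, and put
$$F(S)=(Y^TX)^{-1}Y^TAX .$$
DPSE replaces $S$ by the eigenvalues of $F(S)$, and DDPSE replaces it by the diagonal of $F(S)$.

Write $\mathbf h=(h(s_1),\dots,h(s_p))^T$ and $\Delta=\diag(\mathbf h)$, and let $L=L(S)$ be the Loewner matrix
$$L_{ij}=\sum_{k=1}^n\frac{R_k}{(\lambda_k-s_i)(\lambda_k-s_j)}
=\begin{cases}\dfrac{h(s_i)-h(s_j)}{s_i-s_j},& i\ne j,\\[2mm] h'(s_i),& i=j.\end{cases}$$
Then $\Delta Y^TX\Delta=L$ and $\Delta Y^TAX\Delta=L\diag(S)+\mathbf h e^T$. As in \cite{b16}, $F(S)$ is therefore a rank-one modification of a diagonal matrix:
\begin{equation}\label{F}
\Delta^{-1}F(S)\Delta=\diag(S)+ye^T,\qquad Ly=\mathbf h .
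\end{equation}
The scaling by $\Delta$ affects neither the eigenvalues nor the diagonal, so the zeros of $h$ need not be excluded.

It is convenient to represent the shifts by the polynomial $\omega_S(z)=\prod_j(z-s_j)$. Let $\mathcal M$ be the affine space of monic polynomials of degree $p$, and let $\mathcal P$ be the space of polynomials of degree less than $p$. Given $\omega\in\mathcal M$, consider the equations
\begin{equation}\label{sys}
R_k\,q(\lambda_k)=\omega(\lambda_k)^2u_k\quad(k=1:n),\qquad
\sum_{k=1}^n u_kf(\lambda_k)=0\quad(f\in\mathcal P)
\end{equation}
for $q\in\mathcal M$ and $u\in\C^n$. This is a square linear system of order $n+p$.

\begin{defn}
We call $\omega$ regular if the system (\ref{sys}) is nonsingular, and we then write $T\omega=q$.
\end{defn}

By Cramer's rule, $T\omega$ and $u$ are rational functions of the coefficients of $\omega$, and they are analytic at every regular $\omega$. In degree zero we set $T1=1$.

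\begin{lem}\label{basic}
\begin{enumerate}
\item[(a)] Suppose that the shifts are distinct and are not poles. Then $\omega_S$ is regular if and only if $L(S)$ is invertible. In that case
\begin{equation}\label{q}
T\omega_S(z)=\omega_S(z)\Big(1-\sum_{j}\frac{y_j}{z-s_j}\Big),
\end{equation}
which is the characteristic polynomial of the matrix (\ref{F}).
\item[(b)] Let $\tilde T$ be the map in degree $p-1$ for $\tilde h=h-R_l/(\lambda_l-s)$. Then $\omega=(z-\lambda_l)\tilde\omega$ is regular for $h$ if and only if $\tilde\omega$ is regular for $\tilde h$, and in that case $T\omega=(z-\lambda_l)\tilde T\tilde\omega$.
\item[(c)] If $p=n$, then every $\omega$ is regular and $T\omega=\prod_k(z-\lambda_k)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The polynomials $\omega_S/(z-s_i)$ form a basis of $\mathcal P$, so each $q\in\mathcal M$ has the form (\ref{q}) for a unique vector $y$. Eliminating $u$ and testing with this basis turns (\ref{sys}) into $Ly=\mathbf h$. The last assertion is the formula for the determinant of a rank-one modification.

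(b) The equation with $k=l$ says that $q=(z-\lambda_l)\tilde q$. Put $\tilde u_k=(\lambda_k-\lambda_l)u_k$ for $k\ne l$. The equations with $k\ne l$, together with those in which $z-\lambda_l$ divides $f$, form the system for $(\tilde q,\tilde u)$. The remaining equation, $f=1$, determines $u_l$.

(c) The second group of equations is a nonsingular Vandermonde system, so $u=0$.
\end{proof}

\begin{defn}[DPSE]
From now on DPSE is the iteration $\omega_{t+1}=T\omega_t$, where $\omega_0=\omega_{S_0}$ and the shifts $S_t$ are the roots of $\omega_t$. It breaks down if some $\omega_t$ is not regular.
\end{defn}

By Lemma~\ref{basic}(a) this is the usual method, extended by continuity to repeated shifts and to shifts located at poles.

We begin with the local behavior, for arbitrary complex poles and residues. Choose any $p$ poles and number them $\lambda_1,\dots,\lambda_p$. For $i=1:p$ define
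$$C_i=\sum_{k>p}\frac{R_k}{R_i(\lambda_k-\lambda_i)},\qquad
K_i=\sum_{k>p}\frac{|R_k|}{|R_i|\,|\lambda_k-\lambda_i|},$$
$$\beta_i=\max\Big\{K_i,\ \max_{1\le k\le n,\ k\ne i}\frac1{|\lambda_k-\lambda_i|}\Big\}.$$
We measure the errors $\eps_i=s_i-\lambda_i$ by
$$\theta=\theta(S)=\sum_{i=1}^p\beta_i|\eps_i| .$$
A superscript $+$ denotes the value after one step, and the constants in $O(\cdot)$ depend only on $h$. Put $\pi=\prod_{i\le p}(z-\lambda_i)$ and $\ell_i=\pi/(z-\lambda_i)$.

\begin{lem}\label{eta}
If $\theta\le1/6$, then $\omega_S$ is regular and $T\omega_S=\pi-\sum_i\eta_i\ell_i$, where
$$|\eta_i|\le2.21\,K_i|\eps_i|^2,\qquad \eta_i=(C_i+O(\theta))\,\eps_i^2 .$$
In particular, $\nu=\sum_i\beta_i|\eta_i|$ satisfies $\nu\le2.21\,\theta^2<1/16$.
\end{lem}

\begin{proof}
Write $\omega=\omega_S$ and $q=\pi-\sum_i\eta_i\ell_i$. For $k>p$ we have $\omega(\lambda_k)\ne0$, so $u_k=R_kq(\lambda_k)/\omega(\lambda_k)^2$. For $i\le p$, the choice $f=\ell_i$ gives $u_i\ell_i(\lambda_i)=-\sum_{k>p}u_k\ell_i(\lambda_k)$. Since $q(\lambda_i)=-\eta_i\ell_i(\lambda_i)$, the remaining $p$ equations of (\ref{sys}) become
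\begin{equation}\label{etaeq}
\eta_i=\eps_i^2\sum_{k>p}\frac{R_k\,\rho_{ik}^2}{R_i(\lambda_k-\lambda_i)}
\Big(1-\sum_{j\le p}\frac{\eta_j}{\lambda_k-\lambda_j}\Big),
\end{equation}
where
$$\rho_{ik}=\prod_{j\le p,\ j\ne i}\Big(1-\frac{\eps_j}{\lambda_i-\lambda_j}\Big)\prod_{j\le p}\Big(1-\frac{\eps_j}{\lambda_k-\lambda_j}\Big)^{-1}.$$
Each product has modulus at most $(1-\theta)^{-1}$, so $|\rho_{ik}|^2\le(6/5)^4=2.0736$. The right-hand side of (\ref{etaeq}) is affine in $\eta$. In the norm $\nu$, its linear part has norm at most $2.0736\,\theta^2\le0.0576$. Hence there is a unique solution, and it satisfies $\nu\le0.0576(1+\nu)$, which gives $\nu<0.062$. Therefore $|\eta_i|\le2.0736(1+\nu)K_i|\eps_i|^2\le2.21K_i|\eps_i|^2$. The expansion follows from (\ref{etaeq}), because $\rho_{ik}=1+O(\theta)$.
\end{proof}

\begin{prop}[An explicit region for DPSE]\label{local}
If $\theta(S_0)\le1/6$, then DPSE does not break down, and the shifts can be numbered so that at every step
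$$|\eps_i^+|\le3K_i|\eps_i|^2,\qquad \eps_i^+=(C_i+O(\theta))\,\eps_i^2 .$$
Consequently $3\,\theta(S_t)\le2^{-2^t}$ for all $t$.
\end{prop}

\begin{proof}
The open discs $|z-\lambda_i|<1/(2\beta_i)$ are disjoint. On the closure of the $i$th disc we have $|z-\lambda_j|\ge1/(2\beta_j)$ for $j\ne i$, so on its boundary $|\sum_j\eta_j/(z-\lambda_j)|\le2\nu<1$. By Rouch\'e's theorem, $T\omega_S$ has exactly one root $s_i^+$ in this disc. Dividing $T\omega_S(s_i^+)=0$ by $\ell_i(s_i^+)$ gives
$$\eps_i^+\Big(1-\sum_{j\ne i}\frac{\eta_j}{s_i^+-\lambda_j}\Big)=\eta_i .$$
The sum has modulus at most $2\nu<1/8$, so both formulas follow from Lemma~\ref{eta}. They imply $\theta^+\le3\theta^2$, and the result follows by induction.
\end{proof}

We turn to the global behavior. For the rest of this section the poles are real and are numbered so that $\lambda_1<\dots<\lambda_n$. Let $\mathcal M_\R$ and $\mathcal P_\R$ consist of the real polynomials in $\mathcal M$ and $\mathcal P$. Let $\mathcal K\subset\mathcal M_\R$ be the compact set of polynomials with all roots in $[\lambda_1,\lambda_n]$.

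\begin{lem}\label{regular}
If all residues are positive, then every $\omega\in\mathcal M_\R$ is regular and $T\omega\in\mathcal K$.
\end{lem}

\begin{proof}
The system (\ref{sys}) is real. Let $(r,u)$, with $r\in\mathcal P_\R$ in place of $q$, be a real solution of the homogeneous system. Taking $f=r$ gives $\sum_k\omega(\lambda_k)^2u_k^2/R_k=0$. Thus $u_k=0$ unless $\omega(\lambda_k)=0$, and at most $p$ entries of $u$ are nonzero. The second group of equations then forces $u=0$. So $r$ vanishes at $n\ge p$ points, and $r=0$.

Suppose now that $\omega$ vanishes at no pole, and write $T\omega=(z-z_0)r$, where $z_0$ is any root. Taking for $f$ the polynomial $r$ with conjugated coefficients, we get
$$\sum_k\frac{R_k|r(\lambda_k)|^2}{\omega(\lambda_k)^2}\,(\lambda_k-z_0)=0 .$$
The weights are nonnegative and are not all zero, so $z_0\in[\lambda_1,\lambda_n]$. The general case follows by continuity.
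\end{proof}

For $I\subset\{1,\dots,n\}$ put
$$\pi_I(z)=\prod_{k\in I}(z-\lambda_k),\qquad h_I(s)=\sum_{k\notin I}\frac{R_k}{\lambda_k-s}.$$

\begin{lem}\label{fixed}
Suppose that all residues are positive. The fixed points of $T$ in $\mathcal M_\R$ are the polynomials $\omega_*=\pi_I\zeta$, where $m=|I|\le p$ and $\zeta$ is monic of degree $p-m$, with distinct roots that are all zeros of $h_I$. There are finitely many of them. At such a point $T'(\omega_*)=2\Pi$, where $\Pi$ is a projection of $\mathcal P_\R$ onto a subspace of dimension $p-m$.
\end{lem}

\begin{proof}
Given $\omega_*\in\mathcal M_\R$, let $I=\{k:\omega_*(\lambda_k)=0\}$ and $\zeta=\omega_*/\pi_I$. By Lemma~\ref{basic}(b), $\omega_*$ is fixed if and only if $\zeta$ is fixed by the map for $h_I$. This means that
$$\sum_{k\notin I}R_k\frac{f(\lambda_k)}{\zeta(\lambda_k)}=0\qquad\text{whenever }\deg f<p-m .$$
By partial fractions, it is equivalent to require that $h_I$ vanish at each root of $\zeta$ to at least the multiplicity of that root. If $m<p$, then $h_I$ has a zero between any two consecutive poles, and its numerator has degree $n-m-1$. So its zeros are real and simple, and the first two assertions follow.

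Let $V=\{f\in\mathcal P_\R:\pi_I\text{ divides }f\}$, which has dimension $p-m$, and let $\dot q=T'(\omega_*)\dot\omega$. Differentiating the first equation of (\ref{sys}) for $k\in I$ gives $\dot q(\lambda_k)=0$. Hence the range of $T'(\omega_*)$ lies in $V$. For $f\in V$ and all $\omega$ near $\omega_*$ we have $\sum_{k\notin I}R_k\,T\omega(\lambda_k)f(\lambda_k)/\omega(\lambda_k)^2=0$. Differentiating at $\omega_*$ gives
$$\sum_{k\notin I}\frac{R_k}{\omega_*(\lambda_k)^2}\,(\dot q-2\dot\omega)(\lambda_k)\,f(\lambda_k)=0 .$$
If $\dot\omega\in V$, we may take $f=\dot q-2\dot\omega$. This polynomial then vanishes at all $n$ poles, so it is zero. Thus $\frac12T'(\omega_*)$ maps into $V$ and is the identity on $V$.
\end{proof}

\begin{prop}[DPSE converges from every real start]\label{every}
Suppose that the poles are real and the residues are positive. For every $\omega_0\in\mathcal M_\R$, and in particular for every $S_0\in\R^p$, DPSE does not break down and converges to one of the fixed points in Lemma~\ref{fixed}.
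\end{prop}

\begin{proof}
By Lemma~\ref{regular} the orbit is defined, and $\omega_t\in\mathcal K$ for $t\ge1$. We consider only such $t$. The vector $u$ in (\ref{sys}) is continuous in $\omega$, so there is $B>0$ with $|u_k|/R_k\le B$ on $\mathcal K$ for all $k$. Hence
\begin{equation}\label{capture}
B|\omega_{t+1}(\lambda_k)|\le\big(B|\omega_t(\lambda_k)|\big)^2 .
\end{equation}
Let $J$ be the set of indices $k$ for which $B|\omega_t(\lambda_k)|<1$ at some time $t$. For $k\in J$, (\ref{capture}) shows that $\sum_t|\omega_t(\lambda_k)|<\infty$. For $k\notin J$ we have $|\omega_t(\lambda_k)|\ge1/B$ for all $t$. Therefore
$$\Phi_t=\sum_{k\notin J}R_k\log|\omega_t(\lambda_k)|$$
is bounded below, and the ratios $x_{k,t}=\omega_{t+1}(\lambda_k)/\omega_t(\lambda_k)$, $k\notin J$, are defined and nonzero.

Apply (\ref{sys}) with $\omega=\omega_t$ and $f=\omega_{t+1}-\omega_t$, which belongs to $\mathcal P$. We obtain
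$$\sum_{k\notin J}R_k\,x_{k,t}(x_{k,t}-1)=\delta_t,\qquad
\delta_t=-\sum_{k\in J}u_k(\omega_t)\,(\omega_{t+1}-\omega_t)(\lambda_k),$$
and $\sum_t|\delta_t|<\infty$. Every real $x\ne0$ satisfies
$$\log|x|\le\tfrac12(x^2-1)=x(x-1)-\tfrac12(x-1)^2 .$$
Consequently
\begin{equation}\label{descent}
\Phi_{t+1}-\Phi_t\le\delta_t-\frac12\sum_{k\notin J}R_k(x_{k,t}-1)^2 .
\end{equation}
Summing over $t$ shows that $x_{k,t}\to1$ for each $k\notin J$. Thus $(\omega_{t+1}-\omega_t)(\lambda_k)\to0$ for all $k$, whether or not $k\in J$. Since $n\ge p$, it follows that $\omega_{t+1}-\omega_t\to0$.

By continuity of $T$, every accumulation point of the orbit is a fixed point. A bounded sequence whose increments tend to zero has a connected set of accumulation points. By Lemma~\ref{fixed} this set is also finite, so it is a single point.
\end{proof}

We now show that the fixed points with $m<p$ are almost never reached, and we relax the positivity of the residues.

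\begin{prop}[DPSE finds $p$ poles from almost every real start]\label{main}
Suppose that $\lambda_1<\dots<\lambda_n$ are real, and that $R_1,\dots,R_n$ is a real sequence with at most one change of sign. For every $1\le p\le n$ there is a closed set $Z\subset\R^p$, of Hausdorff dimension at most $p-1$, with the following property. For every $S_0\in\R^p\setminus Z$, DPSE does not break down and converges at least quadratically to $p$ distinct poles of $h$.
\end{prop}

\begin{proof}
By Lemma~\ref{basic}(c) we may assume that $p<n$. Let $Z$ be the set of starts for which DPSE breaks down or fails to converge to $p$ distinct poles. An orbit that starts outside $Z$ enters one of the regions $\theta<1/6$ after finitely many regular steps, and so do all nearby orbits. By Proposition~\ref{local}, $Z$ is closed and the convergence outside $Z$ is at least quadratic.

Call a subset of a $p$-dimensional real affine space \emph{thin} if its Hausdorff dimension is at most $p-1$. Countable unions of thin sets are thin, and so is the zero set of a nonzero polynomial. If a rational map has a Jacobian determinant that is not identically zero, then preimages of thin sets are thin. Indeed, its critical set is thin, and the rest of its domain is covered by countably many open sets on which it is a diffeomorphism. This applies, in particular, to $S\mapsto\omega_S$. We must show that $Z$ is thin.

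\medskip\noindent\emph{Positive residues.}
The function $h$ has $n-1\ge p$ real zeros. So $T$ has a fixed point with $m=0$, where $T'$ is twice the identity. Hence preimages of thin sets under $T$ are thin.

Let $\omega_*$ be a fixed point with $m<p$, and write $T'(\omega_*)=2\Pi$. Starting from any norm $|\cdot|$ on $\mathcal P_\R$, put $\|f\|=\max\{|\Pi f|,|f-\Pi f|\}$. Choose a ball $\mathcal U$ about $\omega_*$ on which $\|T'-2\Pi\|\le1/2$, and let $W$ be the set of points whose entire orbit stays in $\mathcal U$. If $d$ is the difference of two points of $\mathcal U$ and $d^+$ is the difference of their images, then $\|d^+-2\Pi d\|\le\|d\|/2$. If moreover $\|d\|=|\Pi d|$, then
$$|\Pi d^+|\ge\tfrac32\|d\|,\qquad |d^+-\Pi d^+|\le\tfrac12\|d\|,$$
and so $\|d^+\|=|\Pi d^+|\ge\frac32\|d\|$. For two distinct points of $W$ this growth would continue forever, which is impossible. Their difference therefore satisfies $|\Pi d|<|d-\Pi d|$. Thus $W-\omega_*$ is a Lipschitz graph over a subset of $\ker\Pi$, which has dimension $m\le p-1$, and $W$ is thin.

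Every orbit that converges to $\omega_*$ starts in the thin set $\bigcup_{t\ge0}T^{-t}W$. There are finitely many fixed points, so Proposition~\ref{every} shows that $Z$ is thin.

\medskip\noindent\emph{At most one change of sign.}
Replacing $h$ by $-h$ does not change $T$. We may therefore choose a real $\tau$, not a pole, such that all the numbers $\hat R_k=R_k/(\lambda_k-\tau)$ are positive. Let $\hat T$ be the map for the poles $\hat\lambda_k=1/(\lambda_k-\tau)$ and the residues $\hat R_k$. For $\omega\in\mathcal M_\R$ with $\omega(\tau)\ne0$, put
$$\hat\omega(w)=w^p\,\omega(\tau+1/w)/\omega(\tau).$$
This is the monic polynomial with roots $1/(s_j-\tau)$. The correspondence $\omega\mapsto\hat\omega$ is a bijection onto the set of polynomials in $\mathcal M_\R$ that do not vanish at $0$.

Allow $q$ in (\ref{sys}) to be any polynomial of degree at most $p$. The system is then homogeneous, and $\omega$ is regular exactly when there is no nonzero solution with $\deg q<p$. Consider the substitution
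$$q^\sharp(w)=w^pq(\tau+1/w),\qquad u_k^\sharp=\omega(\tau)^2(\lambda_k-\tau)^{p-1}u_k,$$
with test polynomials $w^{p-1}f(\tau+1/w)$. It maps the solutions for $\omega$ and the original data bijectively onto the solutions for $\hat\omega$ and the new data. By Lemma~\ref{regular} the latter form a line, on which $q^\sharp$ is a multiple of $\hat T\hat\omega$. The coefficient of $z^p$ in $q$ is $q^\sharp(0)$. So, if $\hat T\hat\omega(0)\ne0$, then $\omega$ is regular and $\widehat{T\omega}=\hat T\hat\omega$.

Now discard the starts for which $\omega_0(\tau)=0$, those for which $\hat T^t\hat\omega_0$ vanishes at $0$ for some $t$, and those for which $\hat T^t\hat\omega_0$ does not converge to $p$ distinct poles. By the first part of the proof, these starts form a thin set. For every other start the two iterations correspond at all steps, and the shifts converge to $p$ distinct poles of $h$.
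\end{proof}

\begin{rem}
Under the hypotheses of Proposition~\ref{main}, with $p<n$, the same argument with preimages shows that only a thin set of starts ever produces a repeated shift, a pole, or a zero of $h$. The conclusion for almost every start therefore does not depend on our extension of DPSE to those cases.
\end{rem}

\begin{prop}[The sign condition is sharp]\label{sharp}
Let $n\ge p+3$. Fix real poles $\lambda_1<\dots<\lambda_n$ and a sequence of $n$ signs with at least two changes. There is a nonempty open set of real residue vectors with these signs for which DPSE has an attracting real cycle of period two. For these residues it fails to converge on a nonempty open set of starts in $\R^p$.
\end{prop}

\begin{proof}
Choose four of the poles, $\mu_1<\dots<\mu_4$, whose signs change at least twice. For some $j\in\{0,1,2,3\}$, reversing the first $j$ of these four signs makes them alternate. Choose distinct points $a,a'\in(\mu_j,\mu_{j+1})$ that are not poles, where $\mu_0=-\infty$. The numbers
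$$x_k=\frac{\mu_k-a'}{\mu_k-a}$$
are positive, and they are strictly monotone in the order $k=j+1,\dots,4,1,\dots,j$.

By Descartes' rule of signs, a determinant formed from distinct powers of distinct positive numbers is nonzero. By continuity, its sign is constant as long as the order of these numbers is kept. Hence the equations
$$\sum_kw_kx_k^{-2}=\sum_kw_kx_k=\sum_kw_kx_k^2=0$$
have a real solution $w$ whose entries are nonzero and alternate in sign in the above order. Since $4$ is even, they also alternate in the order $k=1:4$. The nonvanishing of the $4\times4$ determinants gives $\sum_kw_k\ne0$ and $\sum_kw_k/x_k\ne0$. After replacing $w$ by $-w$ if necessary, the numbers $r_k=w_k(\mu_k-a)$ have the prescribed signs.

Consider $g(s)=\sum_{k=1}^4r_k/(\mu_k-s)$ with one shift. A shift $s$ that is not a pole is regular when $g'(s)\ne0$, and its image is determined by $\sum_kr_k(\mu_k-s^+)/(\mu_k-s)^2=0$. Using $1/(\mu_k-a)=(1-x_k)/(a'-a)$, we find
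$$g'(a)=\frac{\sum_kw_k}{a'-a}\ne0,\qquad g'(a')=-\frac{\sum_kw_k/x_k}{a'-a}\ne0,$$
$$\sum_kr_k\frac{\mu_k-a'}{(\mu_k-a)^2}=\sum_kr_k\frac{\mu_k-a}{(\mu_k-a')^2}=\sum_kr_k\frac{\mu_k-a'}{(\mu_k-a)^3}=0 .$$
So the iteration interchanges $a$ and $a'$, and its derivative at $a$ is zero.

Next add $p-1$ of the other poles, indexed by a set $I$, with any residues of the prescribed signs. By Lemma~\ref{basic}(b), $T$ interchanges $(z-a)\pi_I$ and $(z-a')\pi_I$. Differentiating the first equation of (\ref{sys}) for $k\in I$ shows that, at both points, the range of $T'$ lies in $\R\pi_I$. At the first point $T'$ annihilates $\pi_I$. Hence $T\circ T$ has zero derivative at the second point.

Finally, give the unused poles zero residues. Near the cycle, (\ref{sys}) then forces $u_k=0$ at those poles and reduces to the previous system, so it is still nonsingular. Thus $T$ is analytic there, jointly in $\omega$ and in all $n$ residues, and the attracting cycle persists when the residues are slightly perturbed. The perturbations include an open set with the prescribed signs. The polynomials of the cycle have distinct real roots, so its basin contains an open set of real starts.
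\end{proof}

\section{DDPSE}

By (\ref{F}), DDPSE is the iteration of the map $H(S)=S+y$. Evaluating (\ref{q}) at $s_i$ gives
\begin{equation}\label{H}
H_i(S)=s_i-\frac{T\omega_S(s_i)}{\omega_S'(s_i)} .
\end{equation}
This formula defines $H$ analytically whenever the shifts are distinct and $\omega_S$ is regular. It shows that DDPSE takes one step of the Weierstrass root finder towards the roots of $T\omega_S$, whereas DPSE computes those roots. For $p=1$ the two methods coincide. For $p=n$, by Lemma~\ref{basic}(c), DDPSE is exactly the Weierstrass method for $\prod_k(z-\lambda_k)$.

In the next proposition the poles and residues are complex, and the notation is that of Lemma~\ref{eta}.

\begin{prop}[An explicit region for DDPSE]\label{localD}
If $\theta(S_0)\le1/6$, then DDPSE is defined at every step, $\theta^+\le5\theta^2$, and
$$\eps_i^+=C_i\eps_i^2-\eps_i\sum_{j\le p,\ j\ne i}\frac{\eps_j}{\lambda_i-\lambda_j}+O(|\eps_i|\theta^2).$$
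Consequently $5\,\theta(S_t)\le(5/6)^{2^t}$ for all $t$.
\end{prop}

\begin{proof}
For $j\ne i$, both $|s_i-s_j|$ and $|s_i-\lambda_j|$ are at least $(1-\theta)/\beta_j$. Substituting the formula of Lemma~\ref{eta} in (\ref{H}) gives
$$\eps_i^+=(1-P_i)\eps_i+P_i\Big(\eta_i+\eps_i\sum_{j\ne i}\frac{\eta_j}{s_i-\lambda_j}\Big),\qquad
P_i=\prod_{j\ne i}\Big(1+\frac{\eps_j}{s_i-s_j}\Big).$$
This yields the expansion. Since $\sum_{j\ne i}|\eps_j|/|s_i-s_j|\le\theta/(1-\theta)$, we have $|P_i-1|\le\theta/(1-2\theta)$ and $|P_i|\le(1-\theta)/(1-2\theta)$. Multiplying the bound for $|\eps_i^+|$ by $\beta_i$ and summing, we obtain
$$\theta^+\le\frac{\theta^2+\nu}{1-2\theta}\le\frac32\cdot3.21\,\theta^2\le5\theta^2 .$$
The result follows by induction.
\end{proof}

The two methods thus share an explicit local region. To separate them globally, we construct a symmetric system with prescribed data at finitely many points.

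\begin{lem}\label{interp}
Let $z_1,\dots,z_m$ be distinct nonzero real numbers. Let $\kappa\in\R$, $D_i>0$ and $E_i\in\R$. There is a function (\ref{h}) with positive residues and real poles, none equal to any $z_i$, such that
$$h(z_i)=\kappa-\frac1{z_i},\qquad h'(z_i)=\frac1{z_i^2}+D_i,\qquad h''(z_i)=E_i\qquad(i=1:m).$$
\end{lem}

\begin{proof}
The data of such functions, together with $0$, form the convex cone in $\R^{3m}$ generated by the vectors
$$\big((x-z_i)^{-1},\ (x-z_i)^{-2},\ 2(x-z_i)^{-3}\big)_{i=1}^m,\qquad x\in\R\setminus\{z_1,\dots,z_m\}.$$
Suppose that the prescribed data are outside this cone. Then some nonzero linear functional is nonnegative on the cone and nonpositive at the data. Denoting its coefficients by $a_i,b_i,c_i$, we have
$$\rho(x)=\sum_i\Big(\frac{a_i}{x-z_i}+\frac{b_i}{(x-z_i)^2}+\frac{2c_i}{(x-z_i)^3}\Big)\ge0$$
for all such $x$. The behavior near $z_i$ forces $c_i=0$ and $b_i\ge0$, and it forces $a_i=0$ if $b_i=0$. So some $b_i$ is positive. The behavior at $\pm\infty$ forces $\sum_ia_i=0$. The value of the functional at the data is then $\rho(0)+\sum_ib_iD_i>0$, a contradiction.
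\end{proof}

\begin{prop}[DDPSE is not globally convergent]\label{cycle}
For every $p\ge2$ there is a symmetric system on which DDPSE has an attracting real cycle of period three. In particular, DDPSE fails to converge on a nonempty open set of starts in $\R^p$.
\end{prop}

\begin{proof}
Every function (\ref{h}) with real poles and positive residues comes from a symmetric system, with $A=\diag(\lambda_k)$ and $b_k=c_k=\sqrt{R_k}$. First let $p=2$. We realize the cycle
$$(9,7)\ \longmapsto\ (22,-10)\ \longmapsto\ (40,8)\ \longmapsto\ (9,7)$$
by applying Lemma~\ref{interp} at these six points, with $\kappa=1/500$.

At a point $S$ of the cycle, the data of the lemma give $L_{12}=1/(s_1s_2)$ and $L_{ii}=1/s_i^2+D_i$, where $D_i$ now denotes the number attached to $s_i$. This matrix is positive definite, and in particular $n\ge2$. For the desired step $y$, the equation $Ly=\mathbf h$ reads
\begin{equation}\label{D}
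D_iy_i=\kappa-\frac{U}{s_i},\qquad U=1+\frac{y_1}{s_1}+\frac{y_2}{s_2}.
\end{equation}
Table~\ref{tab} shows that $y_i$ and $\kappa-U/s_i$ have the same sign in all six cases. So (\ref{D}) defines six positive numbers $D_i$, and with these the cycle is an orbit of $H$, whatever the second derivatives are.

\begin{table}[htbp]
\centering
\begin{tabular}{ccccc}
\hline
$S$ & $y$ & $U$ & $U/s_1$ & $U/s_2$\\
\hline
$(9,7)$ & $(13,-17)$ & $1/63$ & $1/567$ & $1/441$\\
$(22,-10)$ & $(18,18)$ & $1/55$ & $1/1210$ & $-1/550$\\
$(40,8)$ & $(-31,-1)$ & $1/10$ & $1/400$ & $1/80$\\
\hline
\end{tabular}
\caption{The DDPSE cycle. The last two columns are to be compared with $\kappa=1/500$.}
\label{tab}
\end{table}

We choose the second derivatives so that the cycle attracts. Put $M=L(S)H'(S)$. Differentiating $Ly=\mathbf h$ shows that
$$M=M_0-\diag\big(h''(s_1)y_1,\ h''(s_2)y_2\big),$$
where $M_0$ depends only on the values of $h$ and $h'$ at the two shifts. All the $y_i$ are nonzero, so the diagonal of $M$ can be prescribed freely at each point of the cycle.

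At $(9,7)$ the vector $w=Le$ has positive entries. There we choose $M_{11}=M_{21}w_1/w_2$ and $M_{22}=M_{12}w_2/w_1$. Both columns of $M$ are then multiples of $w$, so the range of $H'=L^{-1}M$ lies in $\R e$. At $(22,-10)$ we choose $M_{11}=-M_{12}$ and $M_{22}=-M_{21}$, so that $H'e=0$. The third iterate of $H$ therefore has zero derivative at $(9,7)$.

For $p>2$ we follow the idea of \cite[Lemma~3.7]{rss}. Add distinct large real poles $\mu_3,\dots,\mu_p$ with residue $1$, and put $\chi=\prod_{j\ge3}(z-\mu_j)$. When $s_j=\mu_j$ for all $j\ge3$, Lemma~\ref{basic}(b) gives $\omega_S=\chi\tilde\omega$ and $T\omega_S=\chi\tilde q$, where $\tilde\omega$ and $\tilde q$ are the monic quadratics of the problem with two shifts. By (\ref{H}), this plane is invariant and $H$ acts on it as before. So the cycle lifts to the plane.

By (\ref{sys}), $T\omega_S(\mu_j)=O((s_j-\mu_j)^2)$ near the lifted cycle. It follows from (\ref{H}) that, at a point of the cycle, the $j$th row of $H'$ vanishes off the diagonal for each $j\ge3$. Its diagonal entry is
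$$1-\tilde q(\mu_j)/\tilde\omega(\mu_j),$$
which tends to $0$ as $\mu_j\to\infty$. The Jacobian matrices along the cycle are therefore block triangular. For large $\mu_j$, all eigenvalues of their product have modulus less than one.
\end{proof}

\section{Numerical results}

The examples below can be checked by hand.

Let $A=\diag(-1,0,1)$, $b=c=e$ and $p=1$. Then $h(s)=(1-3s^2)/(s^3-s)$. Identifying $T$ with the map on the single shift, we have
$$T(s)=s+\frac{h(s)}{h'(s)}=\frac{4s^3}{3s^4+1},\qquad T'(s)=\frac{12s^2(1-s^4)}{(3s^4+1)^2}.$$
The fixed points are the poles $0,\pm1$, where $T'=0$, and the zeros $\pm1/\sqrt3$, where $T'=2$. A real orbit can converge to one of the zeros only by landing on it. Since $T(\R)\subset[-1,1]$, the exceptional set $Z$ consists of the four points $\pm1/\sqrt3$ and $\pm\sigma/\sqrt3$, where $\sigma\approx3.95$ is the real root of $\sigma^3-3\sigma^2-3\sigma-3$.

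In the same example $T(\pm i)=\mp i$ and $T'(\pm i)=0$. An open set of complex starts is therefore attracted to a cycle. So Propositions~\ref{every} and \ref{main} cannot be extended to almost every complex start, even for symmetric systems.

For the same system with $p=2$, Lemma~\ref{fixed} gives seven real fixed points. The attracting ones are $z^2-1$ and $z(z\pm1)$. The others are $(z-1)(z+\frac12)$, $(z+1)(z-\frac12)$, $z^2$ and $z^2-\frac13$. An exceptional limit may thus contain a number, such as $\frac12$, that is neither a pole nor a zero of $h$.

Finally, consider the linearized swing equations with uniform damping,
$$\mathsf M\ddot\xi+2\gamma\,\mathsf M\dot\xi+\mathsf K\xi=b_0v,$$
with output $b_0^T\xi$. All data are real, $\mathsf M$ is symmetric positive definite, and $\mathsf K$ is symmetric. Let $\phi_k$ be $\mathsf M$-orthonormal modes, with $\mathsf K\phi_k=\kappa_k\mathsf M\phi_k$, and put $r_k=(b_0^T\phi_k)^2$. Suppose that every excited mode is underdamped, that is, $\Omega_k^2=\kappa_k-\gamma^2>0$ whenever $r_k\ne0$. With $s=-\gamma+iz$ and $\Omega_k>0$, the transfer function is
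$$\sum_{r_k\ne0}\frac{r_k}{\Omega_k^2-z^2}
=\sum_{r_k\ne0}\frac{r_k}{2\Omega_k}\Big(\frac1{\Omega_k-z}-\frac1{-\Omega_k-z}\Big).$$
In the variable $z$ the poles are real and the residues change sign exactly once. By (\ref{F}), DPSE commutes with affine changes of variable. Proposition~\ref{main} therefore shows that, for almost every choice of $p\le n$ initial shifts on the line $\operatorname{Re}s=-\gamma$, DPSE converges at least quadratically to $p$ distinct poles.

\subsection{Conclusions}

For real poles whose residues are real and change sign at most once, the local quadratic convergence of DPSE extends to almost every real start. When $n\ge p+3$, these are exactly the sign patterns for which this holds for all residues. For $p\ge2$, DDPSE has no such guarantee even on symmetric systems. This is consistent with the experiments in \cite{b16}, where DPSE was the more stable method.

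The global results do not bound the number of steps before the quadratic phase, and they do not assert that the poles found are the most dominant ones. For a general nonsymmetric power system model, the guarantees proved here are the local ones of Propositions~\ref{local} and \ref{localD}.

\end{document}
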